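\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathrm{pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sd}{\,\mathrm{d}}
\newcommand{\dw}{\mathrm{d}\omega}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{\normalfont \scshape Example}
\newtheorem{remark}{\normalfont \scshape Remark}

\begin{document}

\title{Max-Stable Processes Invariant under Aggregation\\ with Consequences for Downscaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging a stochastic process over a cell changes its marginal tail, and usually also its extremal dependence. We determine the stationary, sample-continuous max-stable limits whose dependence does not change. In the Fr\'echet case only complete dependence has this property. In the Gumbel and Weibull cases, where the spectral functions are taken to be strictly positive, invariance for a single cell forces all extreme events to be analytic and log-concave, and the invariant processes are mixtures of explicit moving maxima. The processes that are invariant for all cells are classified by a formula of L\'evy--Khintchine type. They combine Smith's model with a gamma random measure in the Gumbel case, and they are driven by a Dirichlet process in the Weibull case. Some of them have the same $\ell$-extremal coefficients on all squares as a Brown--Resnick process that is not invariant.
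\end{abstract}

\section{Introduction}

The spatial extent of environmental extremes is commonly described by a max-stable process. If $X_1,X_2,\dots$ are independent copies of a stationary, sample-continuous process $X$, such a process arises as the limit of
\begin{equation}\label{eq:max}
 \max_{i=1,\dots,n}\frac{X_i(s)-b_n}{a_n},\quad s\in\RR^d,
\end{equation}
for constants $a_n>0$ and $b_n\in\RR$. The limit is specified by the extreme value index $\xi$ and by a process $Z$ with unit Fr\'echet margins, which carries the extremal dependence.

Many data sets record averages
$$X^\mu(s)=\int X(s+t)\,\mu(\mathrm{d}t)$$
in place of point values, where $\mu$ is, for instance, the uniform distribution on a grid cell. The tail of one such average was studied by \citet{ct96} and \citet{fdz12}. \citet{edo19} measure the change in the tail by their $\ell$-extremal coefficient, written $\theta(\mu)$ here, and derive the joint limit of several averages. This yields a second max-stable process $Z^\mu$, the extremal dependence of $X^\mu$. For $\xi=0$ they show that a Brown--Resnick process $Z$ leads to H\"usler--Reiss distributions for the averages, with a modified variogram. Later work treats aggregates in conditional extremes models \citep{rtb22} and marginal models that are consistent across scales \citep{agn26}.

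In this paper we ask when $Z^\mu$ and $Z$ have the same law. These are the cases in which a dependence model for the averages is also correct for the point values. To our knowledge the question has not been considered before. The formulas of \citet{edo19} contain one solution, the Gaussian storm model of \citet{smith90} with $\xi=0$, and one might expect it to be essentially the only one. There is in fact an infinite-dimensional family of solutions for each $\xi\le0$, and only the trivial solution for $\xi>0$. We find all of them, first for one given cell and then for all cells simultaneously. In the second case they are the processes whose $\ell$-extremal coefficients have the form
\begin{equation}\label{eq:intro}
 -\log\theta(\mu)=\frac12\int t^\top\Sigma t\,\mu(\mathrm{d}t)+\int\log\left\{\int e^{\omega\cdot t}\mu(\mathrm{d}t)\right\}\lambda(\dw)
\end{equation}
for centered $\mu$, with a matrix $\Sigma$ and a measure $\lambda$. We construct the process for every possible pair $(\Sigma,\lambda)$. Smith's model is the case $\lambda=0$.

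The closest characterization in extreme value theory is that of \citet{ek16}, who show that Smith's model is the only stationary max-stable process whose spectral functions are exponentials of a random linear function with a deterministic drift. Here no form of the spectral functions is assumed. The main step is to show that, under invariance, every extreme event is the result of arbitrarily many successive aggregations, and is therefore given by a Laplace transform. For $\xi\ne0$ this rests on the theorem of \citet{deny60}; for $\xi=0$ we need a version for solutions that change sign. Gamma and Dirichlet random measures then enter through their quasi-invariance under multiplication by functions, studied by \citet{tvy01}, with a related uniqueness theorem by \citet{ver08}.

Parts of the answer have analogues in other fields. The normal and log-gamma densities, which are our simplest storm shapes, give the location families that are one-parameter exponential families \citep{fer62}. Mixtures of cumulant generating functions as in \eqref{eq:intro} describe the monotone statistics on the line that are additive under convolution \citep{mpst24}. If averaging is replaced by the erosion of sets, the corresponding invariance is a property of Poisson polyhedra \citep{mat75}.

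For downscaling, the results mean that the extremal dependence of a heavy-tailed variable such as rainfall always changes under averaging, unless the dependence is complete. For Gumbel tails, we show that the marginal tails of averages over squares of all sizes do not reveal whether the dependence changes.

\section{Invariance results for extremes of aggregated data}

\subsection{Background on extremes and aggregation}\label{sec:background}

Throughout, $Z$ is a stationary max-stable process with spectral representation
\begin{equation}\label{eq:spec}
 Z(s)=\max_{i\in\NN}U_iW_i(s),\quad s\in\RR^d.
\end{equation}
The $U_i$ form a Poisson process on $(0,\infty)$ with intensity $u^{-2}\sd u$. The $W_i$ are independent copies of a non-negative, sample-continuous process $W$ with $E\{W(s)\}=1$ and $E\{\sup_{s\in K}W(s)\}<\infty$ for compact $K$; the last condition corresponds to sample continuity of $Z$ \citep[Chapter 9]{dhf06}. We fix $\xi\in\RR$. As in \citet{edo19}, we assume that $W$ is strictly positive if $\xi\le0$.

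The law of $Z$ determines, and is determined by, the exponent measure
$$\nu(A)=\int_0^\infty\PP(uW\in A)\,u^{-2}\sd u$$
on the non-zero, non-negative continuous functions, equipped with locally uniform convergence. This measure is invariant under shifts. We call a measurable functional $H\ge0$ homogeneous if $H(cf)=cH(f)$ for $c\ge0$. Then $E\{H(W)\}=\nu(H>1)$, so that
\begin{equation}\label{eq:shift}
 E[H\{W(\cdot+y)\}]=E\{H(W)\},\quad y\in\RR^d.
\end{equation}
For $\xi\le0$ we always normalize to $W(0)=1$, by passing to $W/W(0)$ under the probability measure with density $W(0)$. The law of $W$ is then determined by that of $Z$.

A \emph{window} is a probability measure $\mu$ on $\RR^d$ with compact support. We write $\bar\mu$ for its mean, $C_\mu$ for its covariance matrix and $m_\mu(\omega)=\int e^{\omega\cdot t}\mu(\mathrm{d}t)$. A \emph{cell} is a compact set with non-empty interior, and we identify it with the uniform distribution on it. Define
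$$M_\mu f(s)=\begin{cases}\left\{\int f(s+t)^\xi\,\mu(\mathrm{d}t)\right\}^{1/\xi},&\xi\ne0,\\[3pt] \exp\left\{\int\log f(s+t)\,\mu(\mathrm{d}t)\right\},&\xi=0,\end{cases}
\qquad \theta(\mu)=E\{M_\mu W(0)\}.$$
The map $M_\mu$ commutes with shifts and with multiplication by positive constants, and $M_\mu M_{\mu'}=M_{\mu*\mu'}$. The number $\theta(\mu)\in(0,\infty)$ is the $\ell$-extremal coefficient of $\ell(f)=\int f\sd\mu$. We let $Z^\mu$ be the process \eqref{eq:spec} with $W$ replaced by $M_\mu W/\theta(\mu)$.

To interpret $Z^\mu$, suppose that \eqref{eq:max} converges in distribution, locally uniformly, to $\mathrm{sgn}(\xi)Z^\xi$, or to $\log Z$ if $\xi=0$. Let $X$ be non-negative if $\xi>0$, and let its upper endpoint be zero if $\xi<0$. By \citet[Theorem 2]{edo19}, every vector $(X^\mu(s_1),\dots,X^\mu(s_L))$ then lies in a max-domain of attraction, and the limit, transformed to unit Fr\'echet margins, is $(Z^\mu(s_1),\dots,Z^\mu(s_L))$.

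We say that $Z$ is \emph{$\mu$-invariant} if $Z^\mu$ and $Z$ have the same law. Translating $\mu$ affects neither this property nor $\theta(\mu)$.

\subsection{Invariance for a single cell}\label{sec:single}

In this subsection $\mu$ is a fixed centered window whose support has non-empty interior, such as one square. We need two classes of functions. For $\xi<0$, let $\F_\xi$ consist of all
\begin{equation}\label{eq:Fneg}
 f(s)=\left\{\int e^{\omega\cdot s}\,\eta(\dw)\right\}^{1/\xi},
\end{equation}
where $\eta$ is a non-zero measure on $\RR^d$ with $\int e^{r|\omega|}\eta(\dw)<\infty$ for all $r>0$. Let $\F_0$ consist of all $f$ with
\begin{equation}\label{eq:F0}
 -\log f(s)=\kappa+b\cdot s+\frac12s^\top Qs+\int\left(e^{\omega\cdot s}-1-\omega\cdot s\right)\eta(\dw),
\end{equation}
where $\kappa\in\RR$, $b\in\RR^d$, $Q$ is symmetric and non-negative definite, and $\eta$ is a measure on $\RR^d\setminus\{0\}$ with $\int|\omega|^2e^{r|\omega|}\eta(\dw)<\infty$ for all $r>0$.

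All these functions are real analytic and log-concave. Their parameters are unique, by uniqueness of Laplace transforms; note that the Laplacian of \eqref{eq:F0} is the transform of $\tr(Q)\delta_0+|\omega|^2\eta$. As an injective Borel image of a standard Borel space, $\F_\xi$ is a Borel set on which the parameters are measurable functions of $f$.

The first theorem, proved in Appendix \ref{app:1}, restricts the shape of extreme events.

\begin{theorem}\label{thm1}
Suppose that $Z$ is $\mu$-invariant. If $\xi>0$, then $Z$ is almost surely constant in space. If $\xi\le0$, then $W\in\F_\xi$ almost surely.
\end{theorem}

\begin{example}\label{ex:BR}
Let $\xi=0$ and let $Z$ be a Brown--Resnick process \citep{ksh09}. Thus $W=\exp(G-\gamma/2)$ for a centered Gaussian process $G$ with stationary increments, $G(0)=0$ and $\mathrm{var}\{G(s)\}=\gamma(s)$. If $Z$ is $\mu$-invariant, then $\log W$ is concave. The centered Gaussian variables $G(s+h)-2G(s)+G(s-h)$ are then bounded above, so they vanish. Hence $G$ is linear and $Z$ is Smith's model.
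\end{example}

For $\xi\le0$ we can go on to list all $\mu$-invariant processes. For $f\in\F_\xi$ and $t\in\RR$, define $f_t$ by
\begin{equation}\label{eq:flow}
\begin{aligned}
 f_t(s)^\xi&=\int m_\mu(\omega)^te^{\omega\cdot s}\,\eta(\dw),&&\xi<0,\\
 \log f_t(s)&=\log f(s)-\frac t2\tr(QC_\mu)-\int\{m_\mu(\omega)^t-1\}e^{\omega\cdot s}\,\eta(\dw),&&\xi=0.
\end{aligned}
\end{equation}
Then $f_t\in\F_\xi$, with measure $m_\mu^t\eta$ and, for $\xi=0$, the same matrix $Q$. Moreover $(f_t)_{t'}=f_{t+t'}$ and $f_1=M_\mu f$, so $M_\mu$ is a bijection of $\F_\xi$.

Let $L_f$ be the subspace of directions along which $f$ is constant, and put $I(f)=\int_{L_f^\perp}f(y)\sd y$. An integral over $\{0\}$ is read as evaluation at zero. We call $f\in\F_\xi$ a \emph{storm} if $I(f)<\infty$. Given $\vartheta>0$, a storm is \emph{$\vartheta$-admissible} if
\begin{itemize}
\item[(a)] $f_1/\vartheta$ is a translate of $f$, in which case we put $N_f=\{0\}$; or
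\item[(b)] $\sum_{n\in\ZZ}\vartheta^{-n}I(f_n)<\infty$, in which case we put $N_f=\ZZ$.
\end{itemize}
With $S(f)=\sum_{n\in N_f}\vartheta^{-n}I(f_n)$, it defines the exponent measure
\begin{equation}\label{eq:nuf}
 \nu_f(A)=\frac1{S(f)}\sum_{n\in N_f}\int_{L_f^\perp}\int_0^\infty 1\{u\vartheta^{-n}f_n(\cdot+y)\in A\}\,u^{-2}\sd u\sd y .
\end{equation}
In case (a) this is a moving maxima process whose storm keeps its shape under aggregation. In case (b) it mixes a two-sided sequence of shapes, and aggregation turns each of them into the next. The following theorem is proved in Appendix \ref{app:2}.

\begin{theorem}\label{thm2}
Let $\xi\le0$ and $\vartheta>0$. The process $Z$ is $\mu$-invariant with $\theta(\mu)=\vartheta$ if and only if $\nu=\int\nu_f\,\rho(\mathrm{d}f)$ for a probability measure $\rho$ on the $\vartheta$-admissible storms. Moreover, every storm is admissible for some $\vartheta$, and each $\nu_f$ belongs to a process satisfying the assumptions of Section~\ref{sec:background}.
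\end{theorem}

\subsection{Invariance for all cells}

If the cell may vary, the arbitrary mixing measure in Theorem \ref{thm2} is replaced by a specific law. For a $\sigma$-finite measure $\lambda$, the gamma random measure with shape $\lambda$ is $\Gamma=\sum_ic_i\delta_{\omega_i}$, where the $(c_i,\omega_i)$ form a Poisson process with intensity $c^{-1}e^{-c}\sd c\,\lambda(\dw)$. Its values on disjoint sets of finite $\lambda$-measure are independent gamma variables with unit scale, and $E(\Gamma)=\lambda$.

For $\xi=0$, take a symmetric non-negative definite matrix $\Sigma$ and a measure $\lambda$ on $\RR^d\setminus\{0\}$ with
\begin{equation}\label{eq:par0}
 \int\min(|\omega|,|\omega|^2)\,\lambda(\dw)<\infty .
\end{equation}
Let $N$ be centered normal with covariance $\Sigma$ and independent of $\Gamma$. Let $D$ be the limit in probability of $\int_{|\omega|>\varepsilon}\omega\,(\Gamma-\lambda)(\dw)$ as $\varepsilon\to0$, and set
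\begin{equation}\label{eq:W0}
 W(s)=\exp\left\{(N-D)\cdot s-\frac12s^\top\Sigma s-\int\left(e^{\omega\cdot s}-1-\omega\cdot s\right)\Gamma(\dw)\right\}.
\end{equation}
For $\xi<0$, put $\Sigma=0$, take a measure $\lambda$ on $\RR^d$ with
\begin{equation}\label{eq:parneg}
 \lambda(\RR^d)=-1/\xi,\qquad\int|\omega|\,\lambda(\dw)<\infty,\qquad\int\omega\,\lambda(\dw)=0,
\end{equation}
and use the Dirichlet process $\Pi=\Gamma/\Gamma(\RR^d)$ to define
\begin{equation}\label{eq:Wneg}
 W(s)=\left\{\int e^{\omega\cdot s}\,\Pi(\dw)\right\}^{1/\xi}.
\end{equation}
The proof of our main classification is in Appendix \ref{app:3}.

\begin{theorem}\label{thm3}
For $\xi\le0$ the following statements are equivalent.
\begin{itemize}
\item[(i)] The process $Z$ is invariant for every cell.
\item[(ii)] For all windows $\mu$ and $\mu'$, we have $\theta(\mu*\mu')=\theta(\mu)\theta(\mu')$.
\item[(iii)] The spectral process has the law of \eqref{eq:W0} if $\xi=0$, and of \eqref{eq:Wneg} if $\xi<0$.
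\end{itemize}
The pair $(\Sigma,\lambda)$ is unique. Every pair satisfying \eqref{eq:par0} or \eqref{eq:parneg}, respectively, yields a stationary, sample-continuous max-stable process. This process is invariant for all windows, and
\begin{equation}\label{eq:LK}
 -\log\theta(\mu)=\frac12\tr(\Sigma C_\mu)+\int\{\log m_\mu(\omega)-\omega\cdot\bar\mu\}\,\lambda(\dw).
\end{equation}
\end{theorem}

\begin{remark}
In the Weibull case, the invariant processes thus correspond one to one to the centered probability distributions $|\xi|\lambda$ on $\RR^d$. In both cases, $Z$ is isotropic exactly if $\Sigma$ and $\lambda$ are invariant under rotations.
\end{remark}

\begin{example}
Let $d=1$. For $\xi=0$, $\Sigma=0$ and $\lambda=k\delta_1$, the process \eqref{eq:W0} is a random multiple of a random translate of $f(s)=\exp(ks-e^s)$. For centered $\mu$,
$$M_\mu f(s)=m_\mu(1)^{-k}f\{s+\log m_\mu(1)\},$$
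so aggregation lowers and displaces each storm without deforming it. For $\xi<0$ and $\lambda=(\delta_{-1}+\delta_1)/(2|\xi|)$, the same holds for the storm $f(s)=(\cosh s)^{1/\xi}$. For general $\lambda$ the individual storms are deformed, and only their distribution is preserved.
\end{example}

\begin{example}
Symmetric cells, such as squares and discs of all sizes, do not suffice in (i). Let $\xi=0$ and $d=1$, and consider the mixed moving maxima process with storms
$$\exp(-c_1\cosh s-c_2\cosh 2s),$$
where $(c_1,c_2)\in(0,\infty)^2$ has an intensity proportional to Lebesgue measure. It is well defined and sample-continuous, because $1/(\cosh s\cosh 2s)$ decays exponentially. A symmetric window multiplies $c_j$ by $m_\mu(j)$. This changes the intensity by a constant factor, so the process is invariant for all symmetric windows. However, its measure $\eta$ has four atoms, which satisfy $\eta\{2\}/\eta\{-2\}=(\eta\{1\}/\eta\{-1\})^2$, so $\eta$ is not a gamma random measure. For $d>1$, let the storms depend on the first coordinate only.
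\end{example}

\section{Application: dependence models in downscaling}

Suppose that a dependence model has been fitted to averages and is to be reused at point locations. For $\xi>0$, Theorem \ref{thm1} shows that it cannot be exact at both scales unless it is the model of complete dependence. For $\xi\le0$, the same theorem rules out all models with rough or multimodal spectral functions. These statements concern the joint law over all translates of the cell. Agreement on one fixed lattice is a weaker requirement, which we do not classify.

For the models of Theorem \ref{thm3}, the parameters $(\Sigma,\lambda)$ are the same at every scale, and downscaling reduces to a correction of the margins. If $\xi=0$, the Gumbel location of the point maxima exceeds that of the cell maxima by $-a_n\log\theta(\mu)$. For a cube with side length $L$, formula \eqref{eq:LK} becomes
$$-\log\theta(\mu)=\frac{L^2}{24}\tr(\Sigma)+\sum_{j=1}^d\int\log\frac{\sinh(L\omega_j/2)}{L\omega_j/2}\,\lambda(\dw).$$
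One might hope to recognize invariance from the growth of this correction with $L$. The next example shows that this is impossible.

\begin{example}
Let $\xi=0$, $\Sigma=0$ and $\lambda(\dw)=c|\omega|^{-d-\alpha}\dw$, which satisfies \eqref{eq:par0} exactly for $1<\alpha<2$. Let $\mu_L$ be a cube with side length $L$ and any position and orientation. A change of variables in \eqref{eq:LK} gives $\log\theta(\mu_L)=L^\alpha\log\theta(\mu_1)$. For the Brown--Resnick process with variogram $|h|^\alpha$, \citet{edo19} obtain
$$\log\theta(\mu_L)=-\frac{L^\alpha}4\iint|s-t|^\alpha\,\mu_1(\mathrm{d}s)\,\mu_1(\mathrm{d}t).$$
For one value of $c$, the two processes therefore have the same $\ell$-extremal coefficient on every cube. The first is invariant for all cells, whereas the second is invariant for none, by Example \ref{ex:BR}. A fit that uses only the limiting marginal tails of averages over squares, such as the least squares method of \citet{edo19} with constant marginal scale, cannot separate the two.
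\end{example}

\begin{thebibliography}{99}

\bibitem[Ailliot et~al.(2026)]{agn26} P.~Ailliot, C.~Gaetan and P.~Naveau. A parsimonious tail compliant multiscale statistical model for aggregated rainfall. arXiv:2601.08350, 2026.

\bibitem[Aldous(1985)]{ald85} D.~J. Aldous. Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, pages 1--198. Springer, 1985.

\bibitem[Cifarelli and Regazzini(1990)]{cr90} D.~M. Cifarelli and E.~Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.}, 18:429--442, 1990.

\bibitem[Coles and Tawn(1996)]{ct96} S.~G. Coles and J.~A. Tawn. Modelling extremes of the areal rainfall process. \emph{J. R. Statist. Soc. B}, 58:329--347, 1996.

\bibitem[de~Haan and Ferreira(2006)]{dhf06} L.~de~Haan and A.~Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem[Deny(1960)]{deny60} J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du Potentiel}, 4, expos\'e 5, 1960.

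\bibitem[Dombry and Kabluchko(2017)]{dk17} C.~Dombry and Z.~Kabluchko. Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. \emph{Stochastic Process. Appl.}, 127:1763--1784, 2017.

\bibitem[Dubuc(1977)]{dub77} S.~Dubuc. Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales. \emph{Ann. Inst. Fourier}, 27:135--165, 1977.

\bibitem[Engelke and Kabluchko(2016)]{ek16} S.~Engelke and Z.~Kabluchko. A characterization of the normal distribution using stationary max-stable processes. \emph{Extremes}, 19:1--6, 2016.

\bibitem[Engelke et~al.(2019)]{edo19} S.~Engelke, R.~de~Fondeville and M.~Oesting. Extremal behaviour of aggregated data with an application to downscaling. \emph{Biometrika}, 106:127--144, 2019. Numbering as in arXiv:1712.09816.

\bibitem[Ferguson(1962)]{fer62} T.~S. Ferguson. Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.}, 33:986--1001, 1962.

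\bibitem[Ferreira et~al.(2012)]{fdz12} A.~Ferreira, L.~de~Haan and C.~Zhou. Exceedance probability of the integral of a stochastic process. \emph{J. Multivariate Anal.}, 105:241--257, 2012.

\bibitem[Kabluchko et~al.(2009)]{ksh09} Z.~Kabluchko, M.~Schlather and L.~de~Haan. Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.}, 37:2042--2065, 2009.

\bibitem[Li and Yau(1986)]{ly86} P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156:153--201, 1986.

\bibitem[Matheron(1975)]{mat75} G.~Matheron. \emph{Random Sets and Integral Geometry}. Wiley, 1975.

\bibitem[Mu et~al.(2024)]{mpst24} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. Monotone additive statistics. \emph{Econometrica}, 92:995--1031, 2024.

\bibitem[Pr\'ekopa(1973)]{pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

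\bibitem[Richards et~al.(2022)]{rtb22} J.~Richards, J.~A. Tawn and S.~Brown. Modelling extremes of spatial aggregates of precipitation using conditional methods. \emph{Ann. Appl. Statist.}, 16:2693--2713, 2022.

\bibitem[Rockafellar(1970)]{roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Smith(1990)]{smith90} R.~L. Smith. Max-stable processes and spatial extremes. Unpublished manuscript, 1990.

\bibitem[Tsilevich et~al.(2001)]{tvy01} N.~Tsilevich, A.~Vershik and M.~Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.}, 185:274--296, 2001.

\bibitem[Vershik(2008)]{ver08} A.~Vershik. Invariant measures for the continual Cartan subgroup. \emph{J. Funct. Anal.}, 255:2661--2682, 2008.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm1}}\label{app:1}

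\subsection{Functions that are averages of every order}

Let $\mu$ be as in Section \ref{sec:single}, with support in $\{|t|\le R\}$. Write $m=m_\mu$, $C=C_\mu$ and $Pg(s)=\int g(s+t)\mu(\mathrm{d}t)$. There is a constant $c>0$ with
\begin{equation}\label{eq:m}
 c|\omega|^2\le m(\omega)-1\le R^2|\omega|^2e^{R|\omega|},\qquad\log m(\omega)\ge c\min(|\omega|,|\omega|^2).
\end{equation}
Indeed, $m(\omega)-1=\int(e^{\omega\cdot t}-1-\omega\cdot t)\mu(\mathrm{d}t)\ge\frac12\int(\omega\cdot t)_+^2\mu(\mathrm{d}t)$, and the last integral is continuous and positive on the unit sphere. The bound for $\log m$ follows for $|\omega|\le1$, and then for all $\omega$ by convexity.

By a \emph{solution} we mean a sequence $(u_n)_{n\in\ZZ}$ of continuous functions with $u_{n+1}=Pu_n$. We use the following theorem of \citet{deny60}. Let $\sigma$ be a probability measure on a second countable, locally compact abelian group, and suppose that its support generates the group. Then every continuous $h\ge0$ with $h(z)=\int h(z+y)\sigma(\mathrm{d}y)$ equals, almost everywhere, a mixture of positive continuous multiplicative functions that satisfy the same equation.

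This applies to $\sigma=\delta_{-1}\otimes\mu$ on $\ZZ\times\RR^d$, since the support of $\mu$ contains a ball. Hence every non-negative solution has the form
\begin{equation}\label{eq:deny}
 u_n(s)=\int m(\omega)^ne^{\omega\cdot s}\,\eta(\dw)
\end{equation}
for a measure $\eta$. The right-hand side is convex in $s$ and finite almost everywhere. It is therefore finite and continuous, and \eqref{eq:deny} holds for all $s$.

The Gumbel case requires the next lemma. Its first step adapts the familiar lower bound on the correlation of exchangeable variables \citep{ald85}, and plays the role that the inequality of \citet{ly86} plays for the heat equation.

\begin{lemma}\label{lem:signed}
Let $(u_n)$ be a solution. Suppose that, for some $K>0$ and all large $n$, we have $u_{-n}(s)\ge-Kn$ whenever $|s|\le n^2$. Then $\exp(-u_0)\in\F_0$.
\end{lemma}

\begin{proof}
For measurable $\phi$ bounded on the support of $\mu$, let
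$$P_\phi g(s)=\int g(s+t)\phi(t)\,\mu(\mathrm{d}t),\qquad m_\phi(\omega)=\int e^{\omega\cdot t}\phi(t)\,\mu(\mathrm{d}t).$$
These operators commute with each other and with $P$. Below, $\phi$ and $\chi$ have mean zero under $\mu$.

\emph{Step 1: a lower bound.} Fix $n$ and $s$, and let $T_1,T_2,\dots$ be independent with law $\mu$. For large $k$, the variable
$$V=u_{n+2-k}(s+T_1+\dots+T_k)+K(k-n-2)$$
is non-negative. Expanding the square in $E[V\{\phi(T_1)+\dots+\phi(T_k)\}^2]\ge0$ gives
$$k(k-1)P_\phi^2u_n(s)+kP_{\phi^2}u_{n+1}(s)+Kk(k-n-2)\int\phi^2\sd\mu\ge0 .$$
Divide by $k^2$ and let $k\to\infty$. It follows that $P_\phi^2u_n+K\int\phi^2\sd\mu$ is a non-negative solution.

\emph{Step 2: the measure $\eta$.} By \eqref{eq:deny}, there are a real constant $q_\phi$ and a measure $\rho_\phi$ on $\RR^d\setminus\{0\}$, with all exponential moments finite, such that
$$P_\phi^2u_n(s)=q_\phi+\int m(\omega)^ne^{\omega\cdot s}\,\rho_\phi(\dw).$$
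From $P_\chi^2P_\phi^2u_0=P_\phi^2P_\chi^2u_0$ and uniqueness of Laplace transforms we get $m_\chi^2\rho_\phi=m_\phi^2\rho_\chi$. For the coordinate functions $\chi_j(t)=t_j$ we have $\sum_jm_{\chi_j}^2=|\nabla m|^2$. Convexity and \eqref{eq:m} give $\omega\cdot\nabla m(\omega)\ge m(\omega)-1\ge c|\omega|^2$, so $|\nabla m(\omega)|\ge c|\omega|$. Consequently the measure $\eta=|\nabla m|^{-2}\sum_j\rho_{\chi_j}$ satisfies $\int|\omega|^2e^{r|\omega|}\eta(\dw)<\infty$ for all $r$, and $\rho_\phi=m_\phi^2\eta$ for all $\phi$.

\emph{Step 3: the remainder is quadratic.} By \eqref{eq:m}, the functions
$$J_n(s)=\int\{m(\omega)^ne^{\omega\cdot s}-1-\omega\cdot s\}\,\eta(\dw)$$
are finite and continuous. They form a solution because $\mu$ is centered. Let $v_n=u_n-J_n$. Since $P_\phi^2$ annihilates affine functions, $P_\phi^2v_n=q_\phi$, and by polarization $P_\phi P_\chi v_n$ is constant.

Take $t_0$ in the interior of the support of $\mu$. For small $h$, normalized indicators of shrinking balls give functions $\phi$ for which $\phi\mu$ converges weakly to $\delta_{t_0+h}-\delta_{t_0}$. Hence
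$$v_n(s+h+h')-v_n(s+h)-v_n(s+h')+v_n(s)$$
does not depend on $s$, for all small $h$ and $h'$. Every mollification of $v_n$ thus has a constant Hessian, and so $v_n$ is a polynomial of degree at most two. If $Q$ is its Hessian, then $Pv_n=v_n+\tr(QC)/2$. Therefore $Q$ does not depend on $n$, and
$$u_n(s)=\kappa+b\cdot s+\frac12s^\top Qs+\frac n2\tr(QC)+J_n(s).$$

\emph{Step 4: $Q$ is non-negative definite.} Fix $y\in\RR^d$ and let $n\ge|y|^2/c^2$. Let $g_n(\omega)$ be the integrand of $J_{-n}(n^{1/2}y)$, and put $z=n^{1/2}|\omega|$. If $z\le1$, then $m\ge1$ gives $g_n\le c_yz^2$, where $c_y$ denotes a constant free of $n$ and $\omega$. If $z>1$, then \eqref{eq:m} gives
$$m(\omega)^{-n}e^{z|y|}\le\exp\{z|y|-c\min(n^{1/2}z,z^2)\}\le\exp\{|y|^2/(4c)\},$$
so that $g_n\le c_yz$. Thus $g_n/n\le c_y\min(n^{-1/2}|\omega|,|\omega|^2)$, and dominated convergence yields $\limsup_nJ_{-n}(n^{1/2}y)/n\le0$. We conclude that
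$$-K\le\limsup_{n\to\infty}\frac{u_{-n}(n^{1/2}y)}n\le\frac12y^\top Qy-\frac12\tr(QC).$$
The quadratic form $y^\top Qy$ is bounded below, and hence non-negative.
\end{proof}

\subsection{Extreme events under invariance}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $\vartheta=\theta(\mu)$ and $T=M_\mu/\vartheta$. The exponent measure of $Z^\mu$ is $\nu\circ T^{-1}$, so $T$ preserves $\nu$. Let $A=\{f:f(0)>1\}$. The measures $\nu_n=\nu(\,\cdot\cap T^{-n}A)$, $n\ge0$, have mass one and satisfy $\nu_{n+1}\circ T^{-1}=\nu_n$. By Kolmogorov's extension theorem, there are random functions $F_n$ with laws $\nu_n$ such that $TF_{n+1}=F_n$ almost surely. For $n\ge0$, define $g_{-n}=\vartheta^{-n}F_n$ and $g_n=M_\mu^nF_0$. Then $g_{n+1}=M_\mu g_n$ for all $n\in\ZZ$.

If $\xi\ne0$, then $(g_n^\xi)$ is a non-negative solution, and \eqref{eq:deny} shows that $F_0$ has the form \eqref{eq:Fneg}. If $\xi=0$, then $(-\log g_n)$ is a solution. Since $\nu_n\le\nu$, covering a ball by unit cubes and using \eqref{eq:shift} gives
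$$\PP\Big\{\sup_{|s|\le n^2}F_n(s)>e^n\Big\}\le e^{-n}E\Big\{\sup_{|s|\le n^2}W(s)\Big\}=O(n^{2d}e^{-n}).$$
By the Borel--Cantelli lemma, Lemma \ref{lem:signed} applies almost surely with $K=1+|\log\vartheta|$, so $F_0\in\F_0$. For $\xi\le0$, the function $F_0/F_0(0)$ has the law of $W$, which proves the claim.

For $\xi>0$, a function of the form \eqref{eq:Fneg} is log-convex and hence convex. Thus $\nu$-almost every function in $A$ is convex. Countably many shifted and rescaled copies of $A$ cover the whole space, so $W$ is almost surely convex. The non-negative variable $W(s+h)-2W(s)+W(s-h)$ has mean zero, and so $W$ is almost surely affine. A non-negative affine function on $\RR^d$ is constant.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{app:2}

We use three facts on positive log-concave functions $f$ on a Euclidean space.

First, the set $R_f$ of vectors $v$ for which $t\mapsto f(s+tv)$ is non-decreasing is a closed convex cone that does not depend on $s$ \citep[Section 8]{roc70}. We have $L_f=R_f\cap(-R_f)$. Moreover, $I(f)<\infty$ if and only if $R_f=L_f$, and then $f$ decays at least exponentially on $L_f^\perp$. Second, integrating out variables preserves log-concavity \citep{pre73}. Third, if $f$, $g$ and $h$ are integrable, positive and log-concave, with $h\{(x+y)/2\}^2\ge f(x)g(y)$ for all $x,y$ and $(\int h)^2=\int f\int g$, then $f$ and $g$ are multiples of translates of $h$ \citep{dub77}.

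\begin{proof}[Proof of Theorem \ref{thm2}]
Let $f$ be a storm. By \eqref{eq:flow}, $f_t(s)$ is log-concave in $(t,s)$. The first fact, applied on $\RR^{1+d}$, shows that $R_{f_t}$ and $L_{f_t}$ do not depend on $t$. So every $f_t$ is a storm, and $I(f_t)$ is log-concave in $t$. In particular, the ratios
$$r_n(f)=I(f_{n+1})/I(f_n),\quad n\in\ZZ,$$
are non-increasing. If $r_{-1}=r_0$, the third fact gives (a) with $\vartheta=r_0$. Otherwise (b) holds for every $\vartheta\in(r_0,r_{-1})$.

In case (b), $\vartheta^{-t}f_t(y)$ is log-concave and integrable on $\RR\times L_f^\perp$, so it decays exponentially there. In both cases, therefore,
$$\sum_{n\in N_f}\int_{L_f^\perp}\sup_{s\in K}\vartheta^{-n}f_n(s+y)\sd y<\infty$$
for compact $K$. Draw $(n,y)$ from a positive density $p$ on $N_f\times L_f^\perp$. Then $\vartheta^{-n}f_n(\cdot+y)/\{S(f)p(n,y)\}$ is a spectral process for $\nu_f$ with the required properties. It is clear from \eqref{eq:nuf} that $\nu_f$ is preserved by shifts and by $T=M_\mu/\vartheta$. The same holds for any mixture $\nu$ of such measures. Then $\theta(\mu)/\vartheta=\nu\{f:Tf(0)>1\}=1$, and $Z$ is $\mu$-invariant.

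For the converse, let $Z$ be $\mu$-invariant with $\theta(\mu)=\vartheta$. By Theorem \ref{thm1}, $\nu$ is concentrated on $\F_\xi$, where $T$ is a measure-preserving bijection. The rest of the argument follows the usual derivation of moving maxima representations \citep[cf.][]{dk17}.

\emph{Step 1: $W$ is a storm.} For $q\in\mathbb Q^d$, let $v(f)$ be the point of $R_f$ nearest to $q$. This function of $f$ is bounded and is unchanged by shifts and rescaling. It is measurable, since $R_f=\{v:f(jv)\ge f(0)\text{ for all }j\in\NN\}$. Approximating $v$ by simple functions of $v$ and using \eqref{eq:shift}, we get $E[W\{s+v(W)\}]=E\{W(s)\}$. But $W\{s+v(W)\}\ge W(s)$, so almost surely equality holds for all $s$, and $v(W)\in L_W$. As $q$ varies these points are dense in $R_W$. Hence $R_W=L_W$.

\emph{Step 2: two identities.} For homogeneous $H$, put $\bar H(f)=\int_{L_f^\perp}H\{f(\cdot+y)\}\sd y$. Then
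\begin{equation}\label{eq:mt}
 E\{H(W)\}=E\{\bar H(W)/I(W)\}.
\end{equation}
To see this, let $\varphi_f(y)=\exp(-\pi|y'|^2)$, where $y'$ is the projection of $y$ on $L_f$. The left-hand side equals $\int_{\RR^d}E\{H(W)W(y)\varphi_W(y)/I(W)\}\sd y$. For fixed $y$ the functional inside is homogeneous. Replacing $W$ by $W(\cdot-y)$, using $W(0)=1$ and integrating over $y$ gives \eqref{eq:mt}.

Now let $g\ge0$ be unchanged by shifts and rescaling, and put $w_n=I(T^nW)/I(W)$. The invariance of $\nu$ under $T^n$, followed by \eqref{eq:mt}, gives
\begin{equation}\label{eq:rn}
 E\{g(W)\}=E\{T^nW(0)\,g(T^nW)\}=E\{w_n\,g(T^nW)\},\quad n\in\ZZ.
\end{equation}

\emph{Step 3: $W$ is admissible.} On the event that $r_n(W)$ is constant in $n$, we have $w_n=(r_0/\vartheta)^n$. Since $E(w_n)=1$ for all $n\in\ZZ$, it follows that $r_0=\vartheta$ almost surely on this event, and (a) holds there.

The complementary event is covered by the sets $B=\{f:r_{k-1}(f)>q\ge r_k(f)\}$, with $k\in\ZZ$ and $q$ rational. For each of them the sets $T^nB$, $n\in\ZZ$, are disjoint, and \eqref{eq:rn} gives
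$$E\Big\{1_B(W)\sum_nw_n\Big\}=\sum_n\PP(W\in T^nB)\le1 .$$
So (b) holds almost surely on this event.

\emph{Step 4: $\nu=E(\nu_W)$.} For a Borel set $A$, let $H(f)=\int_0^\infty1(uf\in A)u^{-2}\sd u$. By \eqref{eq:mt}, $\nu(A)=E\{\bar H(W)/I(W)\}$. In case (a), the ratio equals $\nu_W(A)$. On the $T$-invariant set where (b) holds, write
$$\frac{\bar H(f)}{I(f)}=\sum_{n\in\ZZ}g_n(f),\qquad g_n(f)=\frac{\bar H(f)\,I(T^{-n}f)}{I(f)\,S(f)},$$
and put $g_n=0$ elsewhere. On this set $S(T^nf)=S(f)$, so $w_ng_n(T^nW)=\bar H(T^nW)/S(W)$, and these terms sum to $\nu_W(A)$. Applying \eqref{eq:rn} to each $g_n$ gives $\nu(A)=E\{\nu_W(A)\}$. We may thus take $\rho$ to be the law of $W$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{app:3}

\subsection{Invariance and multiplicativity}\label{app:mult}

For $\xi<0$ we write $k=-1/\xi$. The next lemma does not use stationarity. For $\xi=0$ it is the Laplace transform argument of \citet[Proposition 6]{ksh09}.

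\begin{lemma}\label{lem:det}
For $\xi\le0$, the function $\theta$ on windows determines the law of $Z$.
\end{lemma}

\begin{proof}
Recall that $W(0)=1$, and consider windows supported on $\{0,s_1,\dots,s_L\}$. For $\xi=0$ they give $E[\exp\{\sum_jp_j\log W(s_j)\}]$ on the open set where $p_j>0$ and $\sum_jp_j<1$. This determines the law of $(W(s_j))_j$. For $\xi<0$ they give, after rescaling,
$$E\Big[\Big\{1+\sum_jp_jW(s_j)^\xi\Big\}^{-k}\Big]=E\Big[\exp\Big\{-\sum_jp_jG\,W(s_j)^\xi\Big\}\Big],\quad p_j\ge0,$$
where $G$ is an independent gamma variable with shape $k$. So they determine the law of $(G\,W(s_j)^\xi)_j$. Taking $s_1=0$ and dividing by the first coordinate removes $G$.
\end{proof}

The coefficients of $Z^\mu$ are $\theta(\mu*\mu')/\theta(\mu)$. By Lemma \ref{lem:det}, $Z$ is $\mu$-invariant if and only if $\theta(\mu*\mu')=\theta(\mu)\theta(\mu')$ for all $\mu'$. Hence (ii) is equivalent to invariance for all windows, and it implies (i).

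Conversely, every window is a weak limit of uniform distributions on finite unions of small balls, all inside one compact set. Along such a sequence, both sides of the identity converge by dominated convergence. So (i) implies (ii).

\subsection{Construction of the processes}\label{app:constr}

The exponential formula for Poisson processes and Frullani's integral give
\begin{equation}\label{eq:gamma}
 E\left[\exp\left\{-\int(g-1)\sd\Gamma\right\}\right]=\exp\left(-\int\log g\sd\lambda\right)
\end{equation}
for every $g>0$ with $\int|\log g|\sd\lambda<\infty$; the sets $\{g\ge1\}$ and $\{g<1\}$ are treated separately. Taking $g=1+\varepsilon e^{r|\omega|}1(|\omega|>1)$ and letting $\varepsilon\to0$ shows that $\int_{|\omega|>1}e^{r|\omega|}\Gamma(\dw)<\infty$ almost surely. Further, $\int_{|\omega|\le1}|\omega|^2\Gamma(\dw)$ has finite mean, and the part of $D$ from $\{|\omega|\le1\}$ converges in mean square. So \eqref{eq:W0} and \eqref{eq:Wneg} define random elements of $\F_\xi$.

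Fix a cube $K$, let $r=\max_{s\in K}|s|$, and let $\mu$ be supported in $K$, so that $|\log m_\mu(\omega)|\le r|\omega|$. We show that \eqref{eq:LK} holds and that $\sup_KW$ is integrable.

Let $\xi<0$. The total mass of $\Gamma$ is gamma distributed with shape $k$ and independent of $\Pi$. Integrating it out in \eqref{eq:gamma} gives the identity of \citet{cr90},
$$E\left\{\left(\int g\sd\Pi\right)^{-k}\right\}=\exp\left(-\int\log g\sd\lambda\right).$$
The choice $g=m_\mu$ yields \eqref{eq:LK}. The choice $g=e^{-r|\omega|}$ yields $E(\sup_KW)\le\exp(r\int|\omega|\sd\lambda)$.

Let $\xi=0$ and $\delta=1/(10r)$. Write $W=W_0W_1W_2$, where the independent factors come from the Gaussian part, from $\{|\omega|>\delta\}$ and from $\{|\omega|\le\delta\}$. The normal moment generating function gives $E\{M_\mu W_0(0)\}=\exp\{-\tr(\Sigma C_\mu)/2\}$. Next,
$$M_\mu W_1(0)=\exp\left\{-\int_{|\omega|>\delta}(m_\mu-1)\sd\Gamma+\int_{|\omega|>\delta}\omega\cdot\bar\mu\,\lambda(\dw)\right\},$$
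and \eqref{eq:gamma} shows that its mean is the corresponding factor of $\theta(\mu)$ in \eqref{eq:LK}. The same holds with the range $\{\varepsilon<|\omega|\le\delta\}$. On that range $2m_\mu-1\ge1/2$, and by \eqref{eq:gamma} the second moment is
$$\exp\left[-\int_{\varepsilon<|\omega|\le\delta}\{\log(2m_\mu-1)-2\omega\cdot\bar\mu\}\,\lambda(\dw)\right].$$
It stays bounded as $\varepsilon\to0$, since the integrand is $O(|\omega|^2)$. By uniform integrability the means converge to $E\{M_\mu W_2(0)\}$, which proves \eqref{eq:LK}.

On $K$, the factor $W_1$ is bounded by a constant times $\exp\{-\int_{|\omega|>\delta}(e^{-r|\omega|}-1)\Gamma(\dw)\}$, which is integrable by \eqref{eq:gamma}. Let $D_2$ be the part of $D$ from $\{|\omega|\le\delta\}$. On $K$, the product $W_0W_2$ is bounded by the sum of $\exp\{(N-D_2)\cdot v\}$ over the vertices $v$ of $K$. By \eqref{eq:gamma} and Fatou's lemma,
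$$E(e^{-D_2\cdot v})\le\exp\left[\int_{|\omega|\le\delta}\{\omega\cdot v-\log(1+\omega\cdot v)\}\,\lambda(\dw)\right]<\infty .$$
Hence $E(\sup_KW)<\infty$.

In both cases \eqref{eq:LK} gives $E\{W(s)\}=\theta(\delta_s)=1$, so $W$ defines a sample-continuous max-stable process. The right-hand side of \eqref{eq:LK} is additive under convolution. By Lemma \ref{lem:det}, $Z^\mu$ has the law of $Z$ for every window $\mu$, and the choice $\mu=\delta_s$ shows that $Z$ is stationary. In particular, (iii) implies (ii).

The parameters are unique because $W$ determines $(\Sigma,\Gamma)$ if $\xi=0$ and $\Pi$ if $\xi<0$, while $\lambda=E(\Gamma)$ and $\lambda=kE(\Pi)$, respectively.

\subsection{Identification of the law}

It remains to show that (ii) implies (iii). By Section \ref{app:mult}, $Z$ is invariant for all windows, and by Theorem \ref{thm1}, $W\in\F_\xi$. Let $\eta$, and $Q$ if $\xi=0$, be its random parameters. Since the normalized spectral processes of $Z^\mu$ and $Z$ have the same law,
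\begin{equation}\label{eq:tilt}
 E\left[M_\mu W(0)\,h\{M_\mu W/M_\mu W(0)\}\right]=\theta(\mu)\,E\{h(W)\}
\end{equation}
for all windows $\mu$ and all bounded or non-negative measurable $h$. We apply this along the path $\mu_p=(1-p)\delta_0+p\mu$, $0\le p\le1$, on which $\theta(\mu_p)$ is continuous. Write $m=m_\mu$ and $m_p=1+p(m-1)$, so that
\begin{equation}\label{eq:log}
 \int_0^1\frac{m-1}{m_p}\sd p=\log m .
\end{equation}

Let $\xi=0$ and let $\mu$ be centered. Then $M_{\mu_p}W(0)=e^{-pY}$, where
$$Y=\frac12\tr(QC_\mu)+\int(m-1)\sd\eta\ge0,$$
and $M_{\mu_p}W$ has parameters $Q$ and $m_p\eta$. Use \eqref{eq:tilt} for $\mu_p$ with the non-negative functional $h=\tr(QC_\mu)/2+\int(m-1)/m_p\sd\eta$, and put $\lambda=E(\eta)$. For $0<p<1$ we obtain
$$-\frac{\mathrm{d}}{\mathrm{d}p}\theta(\mu_p)=E(Ye^{-pY})=\theta(\mu_p)\left[\frac12E\{\tr(QC_\mu)\}+\int\frac{m-1}{m_p}\sd\lambda\right].$$
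Divide by $\theta(\mu_p)$ and integrate over $p$. By \eqref{eq:log} and Tonelli's theorem,
$$-\log\theta(\mu)=\frac12E\{\tr(QC_\mu)\}+\int\log m\sd\lambda .$$
The left-hand side is finite. Taking $\mu$ uniform on the unit ball and using \eqref{eq:m}, we see that $\Sigma=E(Q)$ exists and that \eqref{eq:par0} holds. This proves \eqref{eq:LK} for centered windows, and by stationarity for all windows.

Let $\xi<0$ and let $\mu$ be any window. Now $\eta$ is a probability measure, $M_{\mu_p}W(0)=(\int m_p\sd\eta)^{-k}$, and the normalized function $M_{\mu_p}W/M_{\mu_p}W(0)$ has parameter $m_p\eta/\int m_p\sd\eta$. For $0<p<1$ we have $m_p\ge1-p$ and $|m-1|/m_p\le\max\{1/p,1/(1-p)\}$, so we may differentiate under the expectation. Use \eqref{eq:tilt} for $\mu_p$ with $h=k\int(m-1)/m_p\sd\eta$, and put $\lambda=kE(\eta)$. This gives
$$-\frac{\mathrm{d}}{\mathrm{d}p}\theta(\mu_p)=kE\left\{\left(\int m_p\sd\eta\right)^{-k-1}\int(m-1)\sd\eta\right\}=\theta(\mu_p)\int\frac{m-1}{m_p}\sd\lambda .$$
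For $\mu$ uniform on the unit ball, the last integrand is non-negative. Integrating as before gives $\int\log m\sd\lambda<\infty$, and hence $\int|\omega|\sd\lambda<\infty$ by \eqref{eq:m}. For general $\mu$, the function $|\log m|$ is therefore $\lambda$-integrable, and Fubini's theorem yields $-\log\theta(\mu)=\int\log m\sd\lambda$. The choice $\mu=\delta_s$ shows that $\int\omega\sd\lambda=0$. Thus \eqref{eq:parneg} and \eqref{eq:LK} hold.

In both cases $Z$ has the same coefficients $\theta$ as the process constructed from $(\Sigma,\lambda)$ in Section~\ref{app:constr}. Lemma \ref{lem:det} gives (iii). \qed

\end{document}
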